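# Fixed-Time Leader-Follower Density Control at the Minimal Leader Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider diffusive followers on a $d$-dimensional torus, steered by a density of leaders through an exponential repulsive kernel. Maffettone, Boldini, Porfiri and di Bernardo proved asymptotic convergence to feasible target densities whose logarithm has Laplacian smaller than 2 in modulus. We remove this restriction and obtain exact convergence in a time that does not depend on the initial densities. The data are assumed smooth, and the target and the initial leaders' density positive. Below an explicit leader mass, no control achieves even asymptotic convergence. At or above it, a closed-form feedback gives global exponential convergence in every dimension. With a scheduled gain, the same feedback reaches the target in fixed time if the mass exceeds the threshold, and also at the threshold if the target is analytic. In odd dimensions, a sampled-data feedback covers all remaining feasible targets. In particular, for $d=1,3$, feasibility, asymptotic solvability and fixed-time solvability are equivalent.

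## I. Introduction

In shepherding, traffic regulation and swarm robotics, a large population often has to be arranged in space by a second population, which alone receives commands. Macroscopically, the actuator is then itself a density. It cannot be negative, its mass is fixed, and it acts only through a smoothing interaction kernel. These constraints limit both the configurations that can be sustained and the speed at which they can be approached.

Maffettone, Boldini, Porfiri and di Bernardo [1] introduced a minimal model of this situation. In one dimension, they computed the least leader mass $\widehat M^L$ for which a target $\bar\rho^F$ is a steady state of the followers, in which case the target is called feasible. Their main stability result [1, Theorems 3–5] gives $\rho^F\to\bar\rho^F$ in $L^2$ as $t\to\infty$, provided that the target is feasible and

$$\|\Delta\log\bar\rho^F\|_\infty<2. \tag{1}$$

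Condition (1) excludes concentrated targets, however many leaders are available. We show that it is unnecessary. We also show that the mass needed to hold the followers at a smooth target suffices to bring them exactly there in bounded time, whenever the dimension is odd or the target is analytic. In the other cases, any larger mass suffices.

### A. Related work and main contributions

The framework of [1] has been developed towards shepherding [3], leader-follower plasticity [4] and heterogeneous agents; see the survey [2]. Local guarantees for finite swarms under direct actuation appear in [5]. To our knowledge, none of these works gives exact convergence in finite time.

Finite-time results exist when the drift of a Fokker–Planck equation is actuated directly. Elamvazhuthi, Kuiper, Kawski and Berman [6] reach positive targets using a freely chosen velocity field. Duprez and Lissy [7] prove local controllability with a localized drift, and Alabau-Boussouira, Cannarsa and Urbani [8] treat scalar bilinear controls. Stabilizing feedbacks are designed in [9]. For indirect actuation, Chaves-Silva and Guerrero [10] control the Keller–Segel system locally around a constant state by acting on the chemical. In these works the input is not restricted to nonnegative densities of prescribed mass. At $M^L=\widehat M^L$, our equilibrium input lies on the boundary of that set.

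Under the standing assumptions of Section III, our contributions are as follows.

(i) We give $\widehat M^L$ in closed form in every dimension, and show that time-varying strategies cannot lower it (Theorem 1).

(ii) We design a reference governor that is positive and mass-preserving by construction. It gives global exponential convergence for every feasible target and every nonnegative gain (Theorem 2). Zero gain recovers the feed-forward scheme of [1], for which (1) is therefore superfluous.

(iii) We prove that a scheduled gain gives exact convergence in fixed time under a nondegeneracy condition. The condition holds if $M^L>\widehat M^L$, and for all feasible analytic targets (Theorem 3).

(iv) In odd dimensions we remove that condition by a sampled-data governor (Theorem 4).

Several ingredients are borrowed. The two-loop architecture and the leaders' tracking law are from [1]. Relative entropy is a classical Lyapunov functional, and feeding back its sensitivity to the input is the Jurdjevic–Quinn method [11]. Gains that diverge at the terminal time are used in [12], [13]. Section VII combines the Lebeau–Robbiano iteration [14], a treatment of the bilinear remainder in the spirit of [8], and an algebraic correction of the control in the spirit of [7]. The main new steps are the superlinear dissipation estimate for a constrained leader density (Lemma 3) and the handling of the mass constraint at the threshold (Lemmas 4 and 5).

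## II. Mathematical preliminaries

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge1$. Integrals without a domain are over $\Omega$. We write $\|\cdot\|_p$ for $L^p$ norms, $H^s$ for Sobolev spaces and $C^\sigma$ for Hölder spaces. The operator $\Delta^{-1}$ acts on functions of zero mean.

**Lemma 1 (Aronson [15]).** *Let $\rho\ge0$ have mass $M>0$ and solve $\rho_t+\nabla\cdot(\rho v)=D\Delta\rho$ from time $0$, with $D>0$ and $|v|\le v_{\max}$. Then $c\le\rho(x,t)\le C$ for $t\ge1$, where $c,C>0$ depend only on $d,D,M,v_{\max}$.*

This is the two-sided Gaussian bound on the fundamental solution, applied on $[t-1,t]$ and summed over the periods.

**Lemma 2 (Spectral inequality [16, Theorem 1]).** *Let $a$ be smooth and positive on $\Omega$, and let $\omega'$ be a ball. There is $C$ such that*
$$\|y\|_2\le Ce^{C\sqrt\Lambda}\|y\|_{L^2(\omega')}$$
*for every $\Lambda>0$ and every linear combination $y$ of eigenfunctions of $-a^{-1}\nabla\cdot(a\nabla\,\cdot)$ with eigenvalues at most $\Lambda$.*

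We also use the standard heat estimate, valid on bounded time intervals:

$$\|e^{tD\Delta}\nabla\cdot F\|_{C^{\sigma'}}\le Ct^{-(1+\sigma'-\sigma)/2}\|F\|_{C^\sigma},\qquad 0\le\sigma\le\sigma'. \tag{2}$$

Finally, a ball $\omega$ carries a Bogovskii operator $\mathcal B$ [17, Section III.3]. It is linear, maps zero-mean $y\in C_c^\infty(\omega)$ to a field in $C_c^\infty(\omega)^d$ with divergence $y$, and satisfies $\|\mathcal By\|_{H^{j+1}}\le C_j\|y\|_{H^j}$. For $d=1$ it is the primitive.

## III. Model

The leaders' and followers' densities obey the equations of [1],

$$\rho^L_t+\nabla\cdot(\rho^Lu)=0,\qquad \rho^F_t+\nabla\cdot(\rho^Fv)=D\Delta\rho^F,\qquad v=f*\rho^L, \tag{3}$$

where $u$ is the control and $D>0$. The masses $M^L,M^F>0$ are conserved. The normalization $M^L+M^F=1$ of [1] may be imposed but is not needed.

For an interaction length $L>0$, the kernel is

$$f=-\nabla G,\qquad G(x)=\sum_{n\in\mathbb Z^d}L\,e^{-|x+2\pi n|/L}.$$

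Thus $f$ periodizes $(x/|x|)e^{-|x|/L}$. It is the kernel of [1] when $d=1$, and its radial version otherwise. It is bounded, and $\nabla\cdot f$ is a finite measure. For every nonnegative leaders' density,

$$|v|\le v_{\max}:=M^L\|f\|_\infty, \tag{4}$$

so Lemma 1 applies uniformly over all controls.

Put $\mathcal Gy=G*y$. The Fourier transform of $e^{-|x|}$ gives

$$\mathcal P:=\mathcal G^{-1}=c_0^{-1}(1-L^2\Delta)^{(d+1)/2},\qquad c_0=2^d\pi^{(d-1)/2}\,\Gamma\!\left(\tfrac{d+1}2\right)L^{d+1}. \tag{5}$$

For odd $d$, $\mathcal P$ is a differential operator.

**Standing assumptions.** The target $\bar\rho^F$ is $C^\infty$, positive, and has mass $M^F$. The initial densities are $C^\infty$, with $\rho_0^F\ge0$ and $\rho^L_0>0$. Positivity of the leaders' density is also needed in [1] to define $u$.

We abbreviate $\rho=\rho^F$, $\bar\rho=\bar\rho^F$ and $e=\bar\rho-\rho$, and fix a leaders' gain $K>0$. Unless stated otherwise, constants $c,C>0$ depend only on $d,D,L,M^L,K$ and $\bar\rho$.

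## IV. Problem statement

The goal in [1] is

$$\lim_{t\to\infty}\|e(\cdot,t)\|_2=0. \tag{6}$$

We seek the following stronger property.

**Definition 1.** A control solves the problem *exactly at time $T$* if:

1. $\rho^F$, $\rho^L$ and the flux $\rho^Lu$ are smooth on $\Omega\times[0,\infty)$, and $\rho^L>0$ for $t<T$;
2. $\rho^F=\bar\rho^F$ and $u=0$ for all $t\ge T$;
3. the kinetic energy $\int\rho^L|u|^2$ tends to $0$ as $t\uparrow T$.

The problem is *fixed-time solvable* if there is one $T$ for which such a control exists for all initial densities.

**Remark 1.** This time cannot be arbitrarily small. By (3) and (4),
$$\Big|\frac{d}{dt}\int\rho\cos x_1\Big|\le M^F(D+v_{\max}).$$
The initial value of the integral can be anywhere in $(-M^F,M^F)$. Hence every such $T$ satisfies $T\ge1/(D+v_{\max})$.

## V. Feasibility analysis

Let $\ell=\log\bar\rho-|\Omega|^{-1}\int\log\bar\rho$, and define

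$$\bar\rho^L=\frac{M^L}{|\Omega|}-D\,\mathcal P\ell,\qquad \widehat M^L=|\Omega|\,D\max_\Omega\mathcal P\ell. \tag{7}$$

The function $\bar\rho^L$ is smooth and has integral $M^L$. It generates the velocity $\bar v:=f*\bar\rho^L=D\nabla\ell$. Set

$$\mathcal Ay=D\Delta y-\nabla\cdot(\bar vy)=D\,\nabla\cdot\big(\bar\rho\,\nabla(y/\bar\rho)\big).$$

By elliptic theory, $\mathcal A$ is an isomorphism between the zero-mean subspaces of $H^{s+2}$ and $H^s$, for every real $s$. With $\mu=\rho^L-\bar\rho^L$, the followers' equation becomes

$$\rho_t=\mathcal A\rho+\nabla\cdot(\rho\nabla\mathcal G\mu). \tag{8}$$

The target is a steady state of (8) exactly when $\nabla\cdot(\bar\rho\nabla\mathcal G\mu)=0$. Testing with $\mathcal G\mu$ and using $\int\mu=0$ shows that this means $\mu=0$. The problem is therefore *feasible* in the sense of [1] if and only if $\bar\rho^L\ge0$, that is, $M^L\ge\widehat M^L$. For $d=1$ this is [1, Theorem 1].

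This argument concerns leaders at rest. The next result shows that moving leaders face the same threshold.

**Theorem 1 (Necessity for arbitrary controls).** *If $M^L<\widehat M^L$, there is $\delta>0$ such that, for every measurable family $\rho^L(\cdot,t)\ge0$ of mass $M^L$ and every $\rho_0^F$,*
$$\liminf_{t\to\infty}\frac1t\int_0^t\|e(\cdot,\tau)\|_1\,d\tau\ge\delta.$$
*In particular, (6) fails.*

*Proof.* Choose a smooth nonzero $\chi\ge0$ supported in $\{\bar\rho^L<0\}$, and put $\delta_0=-\int\bar\rho^L\chi>0$. Let $\varphi$ be a smooth solution of
$$\nabla\cdot(\bar\rho\nabla\varphi)=\mathcal P\Big(\chi-|\Omega|^{-1}\int\chi\Big),$$
whose right-hand side has zero mean. Since $D\nabla\bar\rho=\bar\rho\bar v$, $\int\mu=0$ and $\rho^L\ge0$,
$$\int\bar\rho\,(D\Delta\varphi+v\cdot\nabla\varphi)=-\int\bar\rho\,\nabla\mathcal G\mu\cdot\nabla\varphi=\int\mu\chi\ge\delta_0 .$$
By (3) and (4), it follows that
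$$\frac{d}{dt}\int\rho\varphi\ge\delta_0-\big(D\|\Delta\varphi\|_\infty+v_{\max}\|\nabla\varphi\|_\infty\big)\|e\|_1 .$$
The quantity $\int\rho\varphi$ is bounded. Averaging over $[0,t]$ proves the claim. ∎

We call a feasible problem *nondegenerate* if

$$\int(\bar\rho^L)^{-q}<\infty\quad\text{for some }q>0. \tag{N}$$

**Remark 2.** Condition (N) holds whenever $M^L>\widehat M^L$, because then $\bar\rho^L>0$. It also holds at $M^L=\widehat M^L$ if $\bar\rho$ is real analytic. Indeed, by (5) and (7), the Fourier coefficients of $\bar\rho^L$ then decay exponentially. So $\bar\rho^L$ is a nonzero analytic function, and the Weierstrass preparation theorem makes a small negative power of it locally integrable.

### A. Example

Let $d=1$ and $\bar\rho\propto e^{\kappa\cos x}$ with $\kappa>0$. Then (7) gives $\widehat M^L=\pi D(1+L^{-2})\kappa$, as in [1], while (1) reads $\kappa<2$. For $D=0.01$, $L=\pi$ and $M^L=0.4$, the feasible range is $\kappa\le\kappa_{\max}\approx11.56$. Theorem 3 below gives fixed-time convergence on this whole range, endpoint included. Theorem 1 rules out convergence beyond it.

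## VI. Reference-governor control

Throughout this section, $M^L\ge\widehat M^L$.

### A. Governor design

The governor measures the followers through the zero-mean field $z=D^{-1}\mathcal G\mathcal Ae$. Explicitly,

$$z(x)=\int f(x-y)\cdot\Big[\bar\rho\,\nabla\frac{\rho}{\bar\rho}\Big](y)\,dy=\Big[-(\nabla\cdot f)*e+\sum_{i=1}^df_i*(e\,\partial_i\ell)\Big](x). \tag{9}$$

The two expressions give, respectively,

$$\|z\|_\infty\le C\|e\|_{H^1},\qquad \|z\|_{C^\sigma}\le C_\sigma\|e\|_{C^\sigma}\quad(\sigma\ge0). \tag{10}$$

Fix $T\in(1,\infty]$ and smooth functions $k,\theta$ on $[0,T)$ such that

$$k(t)\ge0,\qquad\theta(0)=1,\qquad0<\theta(t)\le e^{-Kt}. \tag{11}$$

The leaders' reference is

$$\hat\rho^L=(1-\theta)\,\nu_k+\theta\rho^L_0,\qquad \nu_k=M^L\,\frac{\bar\rho^L\exp(kz)}{\int\bar\rho^L\exp(kz)}. \tag{12}$$

It is positive and has mass $M^L$, whatever the gain and the error. It needs neither the saturation nor the online deconvolution used by the governor of [1].

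### B. Leaders' control design

For the inner loop we use the tracking law of [1],

$$\rho^Lu=-\nabla\Delta^{-1}\big[\hat\rho^L_t+K(\hat\rho^L-\rho^L)\big]. \tag{13}$$

By (9) and the followers' equation, $\hat\rho^L_t$ is computable from the current densities, so (13) is a feedback. It gives $(\hat\rho^L-\rho^L)_t=-K(\hat\rho^L-\rho^L)$. Since $\hat\rho^L(\cdot,0)=\rho_0^L$, we obtain

$$\rho^L=\hat\rho^L\ge\theta\rho^L_0>0\qquad\text{on }[0,T). \tag{14}$$

### C. Followers' stability analysis

We use the notation
$$V=\int\rho\log\frac\rho{\bar\rho},\qquad X=\|e\|_2,\qquad Y=\|e\|_{H^1}\ge X,\qquad\Phi=\int(\nu_k-\bar\rho^L)\,z .$$

**Theorem 2 (Global exponential stability).** *Let $M^L\ge\widehat M^L$ and assume (11). The closed loop (3), (12), (13) has a unique smooth solution on $[0,T)$. There are $A_0\ge1$ and $\lambda\in(0,K/2]$, independent of $k$, $\theta$, $T$ and the initial densities, such that*

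$$c\|e(\cdot,t)\|_2^2\le V(t)\le A_0e^{-2\lambda t},\qquad1\le t<T. \tag{15}$$

*Proof.* By (14), the closed loop reduces to

$$\rho(t)=e^{tD\Delta}\rho^F_0-\int_0^te^{(t-\tau)D\Delta}\,\nabla\cdot\big(\rho\,(f*\hat\rho^L)\big)(\tau)\,d\tau. \tag{16}$$

By (10), the map $\rho\mapsto\rho\,(f*\hat\rho^L)$ is Lipschitz on bounded subsets of $C^0$, locally uniformly in $t$. Its value has norm at most $v_{\max}\|\rho\|_\infty$. Estimate (2), the contraction principle and the singular Gronwall inequality therefore give a unique continuous solution on $[0,T)$.

The same map sends bounded subsets of $C^\sigma$ to bounded subsets of $C^\sigma$. Repeated use of (2) with $\sigma'=\sigma+\frac12$ gives smoothness in space, and the equation gives smoothness in time. The maximum principle gives $\rho>0$ for $t>0$.

Now let $t\ge1$ and put $I=\int\rho\,|\nabla\log(\rho/\bar\rho)|^2$. By Lemma 1, $\rho/\bar\rho$ stays in a fixed compact subset of $(0,\infty)$. On that set, $r\log r-r+1$ is comparable to $(r-1)^2$. Since $\int e=0$, the Poincaré inequality with weight $\bar\rho$ applies to $e/\bar\rho$. Hence

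$$cX^2\le V\le CX^2,\qquad I\ge cY^2. \tag{17}$$

Differentiating $V$ along (8) and integrating by parts,
$$\dot V=-DI-\int\bar\rho\,\nabla\frac{\rho}{\bar\rho}\cdot\nabla\mathcal G\mu=-DI-\int\mu z .$$
By (12) and (14), $\int\mu z=(1-\theta)\Phi+\theta\int(\rho^L_0-\bar\rho^L)z$. The last term is at most $2M^L\theta\|z\|_\infty\le C\theta Y$ in modulus. Young's inequality yields

$$\dot V\le-cY^2-(1-\theta)\Phi+C\theta^2. \tag{18}$$

For fixed $z$ we have $\nu_0=\bar\rho^L$ and
$$\frac{d}{d\gamma}\int\nu_\gamma z=\int\nu_\gamma z^2-\frac1{M^L}\Big(\int\nu_\gamma z\Big)^2.$$
Therefore

$$\Phi=\int_0^k\Big[\min_{a\in\mathbb R}\int\nu_\gamma\,(z-a)^2\Big]d\gamma\ \ge0. \tag{19}$$

It follows that $\dot V\le-c'V+Ce^{-2Kt}$ for some $c'>0$. Lemma 1 gives $V(1)\le C$. Thus (15) holds with $2\lambda=\min(c',K)$. ∎

**Remark 3.** The choice $k=0$, $\theta=e^{-Kt}$, $T=\infty$ is the feed-forward scheme of [1]. In that case, (17) and (18) hold for weak solutions and use only that the feasible target is positive and Lipschitz. So (1) can be dropped for that scheme under this weaker regularity too.

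### D. Fixed-time convergence

The proof above used only the sign of $\Phi$. We now quantify it. Diffusion quickly removes rapidly oscillating errors, and the leaders act efficiently on slowly varying ones. The next lemma balances the two effects.

**Lemma 3 (Superlinear dissipation).** *Assume (N). There are $b\in(0,1)$ and $c>0$ such that, for every smooth zero-mean $e\ne0$ and every $k\ge0$,*

$$Y^2+\Phi\ \ge\ c\,X^2\min(k,1/X)^b. \tag{20}$$

*Proof.* Let $R=Y/X\ge1$ and $W=\min_a\int\bar\rho^L(z-a)^2$. We have $\nu_\gamma\ge\exp(-2\gamma\|z\|_\infty)\,\bar\rho^L$ and $\|z\|_\infty\le CY$. Restricting the integral (19) to $\gamma\le\min(k,1/Y)$ gives

$$\Phi\ge c\min(k,1/Y)\,W. \tag{21}$$

Next we bound $z$ from below. By (5) and the isomorphism property of $\mathcal A$,
$$\|z\|_2\ge c\|\mathcal Ae\|_{H^{-d-1}}\ge c\|e\|_{H^{1-d}} .$$
Sobolev interpolation gives $X\le\|e\|_{H^{1-d}}^{1/d}\,Y^{1-1/d}$. Consequently

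$$\|z\|_2\ge c\,YR^{-d}. \tag{22}$$

To pass from $\|z\|_2$ to $W$, let $a$ be the minimizer in the definition of $W$, so that $|a|\le\|z\|_\infty$. Put $r=2q/(1+q)\in(0,2)$. Hölder's inequality gives
$$\int|z-a|^r\le W^{r/2}\Big(\int(\bar\rho^L)^{-q}\Big)^{1-r/2}.$$
Since $z$ has zero mean,
$$\|z\|_2^2\le\|z-a\|_2^2\le(2\|z\|_\infty)^{2-r}\int|z-a|^r\le CY^{2-r}W^{r/2}.$$
Together with (22), this shows that $W\ge cY^2R^{-p}$, where $p=4d/r>2$.

Finally, let $\xi=\min(k,1/X)$. Then $\min(k,1/Y)\ge\xi/R$, and (21) gives
$$Y^2+\Phi\ge cX^2\big(R^2+\xi R^{1-p}\big).$$
If $R\ge\xi^{1/(p+1)}$, the first term in parentheses is at least $\xi^{2/(p+1)}$. Otherwise the second is. This proves (20) with $b=2/(p+1)$. ∎

For $t\ge1$ and $\theta\le\frac12$, estimates (17), (18) and (20) combine into

$$\dot V\le-c_1V\min\big(k,V^{-1/2}\big)^b+C_1\theta^2, \tag{23}$$

where the first term is zero if $V=0$.

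**Theorem 3 (Fixed-time convergence).** *Let $d\ge1$, $M^L\ge\widehat M^L$, and assume (N). There is $T_*<\infty$, independent of the initial densities, with the following property. For each finite $T\ge T_*$, set*

$$s(t)=\frac{tT}{T-t},\qquad k=\exp\sqrt{1+s},\qquad\theta=\exp(-Ks). \tag{24}$$

*Then the feedback (12), (13) on $[0,T)$, followed by $u=0$, solves the problem exactly at time $T$. If $M^L>\widehat M^L$, then $u$ is also smooth and bounded on $\Omega\times[0,\infty)$.*

*Proof.* Since $s\ge t$, condition (11) holds and Theorem 2 applies. Regard $k$ and $\theta$ as functions of $s$. Choose $T_*\ge2$ such that, for all $s\ge T_*$,

$$\theta\le\tfrac12,\qquad k\le A_0^{-1/2}e^{\lambda s/2},\qquad c_1k^b\ge2K(1+s)^2+C_1+1. \tag{25}$$

None of these constants depends on $T$ or on the initial densities. On $[T/2,T)$ we have $s\ge T\ge T_*$ and $\dot s=(1+s/T)^2\le(1+s)^2$.

*Step 1: decay of the error.* Let $B(t)=A_0e^{-\lambda s(t)}$, and note that $\theta^2\le B$. Since $s(T/2)=T$, estimate (15) gives $V\le B$ at $t=T/2$. At any $t\in[T/2,T)$ where $V=B$, (23) and (25) give
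$$\dot V\le(-c_1k^b+C_1)B<-\lambda\dot sB=\dot B .$$
Hence $V\le B$ throughout $[T/2,T)$. By (25), the minimum in (23) then equals $k$, and
$$\frac{d}{dt}\frac V{\theta^2}\le\big(-c_1k^b+2K\dot s\big)\frac V{\theta^2}+C_1\le-\frac V{\theta^2}+C_1 .$$
Thus $V/\theta^2$ is bounded. For the rest of the proof, constants may depend on $T$ and the initial densities. We have shown that

$$\|e(\cdot,t)\|_2\le C\theta(t)\quad\text{on }[0,T), \tag{26}$$

and $\theta(t)\to0$ as $t\uparrow T$. It remains to show that the diverging gain creates no singularity.

*Step 2: polynomial bounds in the gain.* The field $\rho v$ is bounded on $\Omega\times[0,T)$. By (16) and (2), $\rho$ is bounded in $C^{1/2}$. Interpolating with (26) gives $\|e\|_\infty\le C\theta^{1/(d+1)}$. By (10) and (24), $k\|z\|_\infty$ is therefore bounded. The chain rule now gives
$$\|\rho^L\|_{C^\sigma}\le C_\sigma\big(1+k\|e\|_{C^\sigma}\big)^{\sigma+1}.$$
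Suppose that $\|\rho\|_{C^\sigma}$ is bounded by a constant times a power of $k$. Then so is $\|\rho v\|_{C^\sigma}$. Since $k$ is increasing, (16) and (2) give a bound of the same type for $\|\rho\|_{C^{\sigma+1/2}}$. By induction, for every $j$ there is $N_j$ with

$$\|e\|_{C^j}\le C_jk^{N_j}. \tag{27}$$

*Step 3: behavior at the terminal time.* Call a function on $\Omega\times[0,T)$ *small* if its spatial $C^j$ norm is $O(\theta^{1-\varepsilon})$ for every $j$ and every $\varepsilon>0$. Every power of $k$, every derivative of $k$, and every ratio $\theta^{(i)}/\theta$ is $O(\theta^{-\varepsilon})$. Sobolev interpolation between (26) and (27) shows that $e$ is small.

If $\partial_t^ie$ is small for all $i\le n$, then so is $\partial_t^i(kz)$. The same then holds for $\partial_t^i\mu$, because
$$\mu=(1-\theta)(\nu_k-\bar\rho^L)+\theta(\rho_0^L-\bar\rho^L).$$
The equation $e_t=\mathcal Ae-\nabla\cdot(\rho\nabla\mathcal G\mu)$ shows in turn that $\partial_t^{n+1}e$ is small. Hence all derivatives of $e$, of $\mu$, and of $\rho^Lu=-\nabla\Delta^{-1}\mu_t$ are small. These functions extend smoothly by zero to $t\ge T$, and the extension solves (3).

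By (14), $\int\rho^L|u|^2\le C\theta^{-1}\|\rho^Lu\|_2^2=O(\theta^{1-2\varepsilon})$, which tends to zero. If $M^L>\widehat M^L$, the extended $\rho^L$ is bounded away from zero, so $u$ is smooth and bounded. ∎

### E. Robustness analysis

Lemma 3 also quantifies the benefit of a finite gain.

**Corollary 1.** *Assume feasibility and (N). Take $T=\infty$, $\theta=e^{-Kt}$ and a constant gain $k\ge1$. Add to the followers' velocity a smooth field $w$ with $|w|\le\delta\le1$, and suppose that the leaders track (12) exactly. Then, with $C$ independent of $k$ and $\delta$,*
$$\limsup_{t\to\infty}\|e(\cdot,t)\|_2\le C\big(k^{-b/2}\delta+\delta^{2/(2-b)}\big).$$

*Proof.* Apply Lemma 1 with $v_{\max}+1$. The disturbance adds $\int\bar\rho\,w\cdot\nabla(\rho/\bar\rho)\le C\delta Y$ to $\dot V$. For large $t$, the derivation of (23) then gives
$$\dot V\le-c\min\big(k^bV,\,V^{1-b/2}\big)+C(\theta^2+\delta^2).$$
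The minimum is increasing in $V$. Hence $\limsup V\le C\max(k^{-b}\delta^2,\delta^{4/(2-b)})$, and (17) concludes the proof. ∎

## VII. Extension to degenerate targets in odd dimensions

At $M^L=\widehat M^L$, the density $\bar\rho^L$ may vanish on an open set, and then (N) fails. We treat this case by rearranging leaders inside one ball on which $\bar\rho^L$ is positive. The rearrangement must conserve mass at each instant.

In Lemmas 4 and 5, $d$ is odd, $\bar\rho^L\ge0$, and $\bar\rho^L$ has a zero. Let $\mathcal L=D\Delta+\bar v\cdot\nabla$, so that $\mathcal A(\bar\rho h)=\bar\rho\,\mathcal Lh$. This operator is self-adjoint and nonpositive for the norm $\|h\|_*^2=\int\bar\rho h^2$. Its kernel consists of the constants.

### A. Mass-preserving local actuation

**Lemma 4.** *There are a ball $\omega$ with closure in $\{\bar\rho^L>0\}$ and a function $\zeta\in C_c^\infty(\omega)$ such that $\int\zeta=0$ and $\int\mathcal L\zeta=1$.*

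*Proof.* Let $g=\nabla\cdot\bar v$. Since $\int\mathcal L\zeta=-\int g\zeta$, it suffices to find such a ball on which $g$ is not constant.

Suppose that there is none. Let $U$ be a component of $\{\bar\rho^L>0\}$ containing a global maximum point of $\bar\rho^L$. Then $g$ is constant on $U$. We have $\Delta\bar\rho^L=-\mathcal Pg$, and $\mathcal P$ is a differential operator with constant coefficients. So $\Delta\bar\rho^L$ is constant on $\overline U$.

This constant is nonpositive, by evaluation at the maximum point. It is also nonnegative, because $\partial U$ is nonempty and consists of zeros, hence minima, of $\bar\rho^L$. Thus $\bar\rho^L$ is harmonic in $U$ and has an interior maximum. It is then a positive constant on $U$, which contradicts its vanishing on $\partial U$. ∎

**Lemma 5.** *Let $n\ge2$ and $\tau=1/(n(n+1))$. To each $h_0\in L^2$ with $\int\bar\rho h_0=0$ one can assign, linearly, a function $\psi\in C_c^\infty(\omega\times(0,\tau))$ with $\int\psi(\cdot,t)=0$ for all $t$, such that the solution of*
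$$\tilde h_t=\mathcal L(\tilde h+\psi),\qquad\tilde h(0)=h_0$$
*satisfies, for every $j$,*

$$\|\psi\|_{C^j(\Omega\times[0,\tau])}+\sup_{[0,\tau]}\|\tilde h\|_*\le C_je^{Cn^3}\|h_0\|_*,\qquad\|\tilde h(\tau)\|_*\le Ce^{Cn^3-n^4/4}\|h_0\|_*. \tag{28}$$

*Proof.* Let $E$ be the span of the eigenfunctions of $-\mathcal L$ with eigenvalues in $(0,n^6]$. Let $\Pi$ be the projection onto $E$, orthogonal for $\|\cdot\|_*$. Fix $\chi\in C_c^\infty(\omega)$, nonnegative and equal to $1$ on a smaller ball. By Lemma 2, the symmetric operator $Qy=\Pi(\chi y)$ on $E$ is invertible, with $\|Q^{-1}\|\le Ce^{Cn^3}$.

Let $\eta\in C_c^\infty(0,\tau/2)$ be a rescaling of a fixed bump function, with integral one. Define
$$\psi^0(t)=-\eta(t)\,\chi\,Q^{-1}\mathcal L^{-1}e^{t\mathcal L}\Pi h_0 .$$
By elliptic regularity, each $C^j$ norm on $E$ is bounded by $\|\cdot\|_*$ times a polynomial in $n$. The derivatives of $\eta$ are also polynomially bounded in $n$. Hence $\psi^0$ satisfies the first bound in (28). By Duhamel's formula, so does the solution $h^0$ of $h^0_t=\mathcal L(h^0+\psi^0)$ with $h^0(0)=h_0$.

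Since $\Pi\mathcal L\psi^0=-\eta\,e^{t\mathcal L}\Pi h_0$, we have
$$\Pi h^0(t)=\Big(1-\int_0^t\eta\Big)e^{t\mathcal L}\Pi h_0,$$
which vanishes at $t=\tau/2$. Also $\int\bar\rho h^0=0$ at all times. On $[\tau/2,\tau]$, the norm of $h^0$ therefore decreases by at least the factor $e^{-n^6\tau/2}\le e^{-n^4/4}$. This is the second bound in (28) for $h^0$.

It remains to correct the mass $m(t)=\int\psi^0(\cdot,t)$, which is compactly supported in $(0,\tau/2)$. With $\zeta$ from Lemma 4, set
$$\psi=\psi^0+\dot m\,\zeta-m\,\mathcal L\zeta,\qquad\tilde h=h^0+m\,\mathcal L\zeta .$$
Then $\tilde h_t-\mathcal L\tilde h=\mathcal L\psi$ and $\int\psi=m-m=0$. Moreover, $\tilde h=h^0$ at $t=0$ and $t=\tau$. The added terms obey the first bound in (28), which completes the proof. ∎

### B. Control design

**Theorem 4 (All feasible targets in odd dimensions).** *Let $d$ be odd and $M^L\ge\widehat M^L$. There is $T_*<\infty$, independent of the initial densities, such that for every finite $T\ge T_*$ a feedback solves the problem exactly at time $T$.*

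*Proof.* If $\bar\rho^L$ has no zero, Theorem 3 applies. Otherwise, take $\omega$ from Lemma 4 and put $a_0=\min_{\overline\omega}\bar\rho^L>0$.

*Step 1: the governor.* Let $T\ge2$, $t_n=T-1/n$ and $\theta=\exp(-Ks-2s^4)$, with $s$ as in (24). Since $s(t_n)\ge n$, we have $\theta\le e^{-2n^4}$ on $[t_n,T)$. Put $h=\rho/\bar\rho-1$, and let $n_0\ge2$ be an integer to be fixed below.

Set $\psi=0$ for $t\le t_{n_0}$. On $[t_n,t_{n+1}]$, $n\ge n_0$, let $\psi$ be the time translate of the function that Lemma 5 assigns to the sample $h(t_n)$. Apply the flux

$$\rho^Lu=-\dot\theta\,\nabla\Delta^{-1}(\rho^L_0-\bar\rho^L)-D\,\mathcal B(\mathcal P\psi_t). \tag{29}$$

It is well defined because $\mathcal P\psi$ has zero mean and, $d$ being odd, is compactly supported in $\omega$. The resulting leaders' density is

$$\rho^L=(1-\theta)\bar\rho^L+\theta\rho^L_0+D\,\mathcal P\psi. \tag{30}$$

Substituting into (8) gives

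$$h_t=\mathcal L(h+\psi)+\bar\rho^{-1}\nabla\cdot F,\qquad F=D\bar\rho\,h\nabla\psi-\theta\rho\,\big(f*(\rho^L_0-\bar\rho^L)\big). \tag{31}$$

*Step 2: induction.* We claim that $n_0$ and $T_*$ can be chosen so that, for $T\ge T_*$,

$$\|h(t_n)\|_*\le e^{-n^4}\qquad(n\ge n_0), \tag{32}$$

with $\rho^L>0$ on $[0,t_n]$. Assume this for some $n\ge n_0$. If $n_0$ is large, (28) gives $\|\nabla\psi\|_\infty\le1$ and $|D\mathcal P\psi|\le a_0/4$ on $[t_n,t_{n+1}]$. Since $\theta\le\frac12$ there, (30) yields

$$\rho^L\ge\theta\rho^L_0+\tfrac{a_0}4\mathbf 1_\omega>0. \tag{33}$$

Lemma 1 thus applies up to $t_{n+1}$, and $\|F\|_2\le C\|\nabla\psi\|_\infty\|h\|_*+C\theta$.

Let $\tilde h$ be the linear solution of Lemma 5 on this interval, and put $y=h-\tilde h$, so that $y(t_n)=0$. By (31),
$$\frac d{dt}\|y\|_*^2=-2D\int\bar\rho|\nabla y|^2-2\int F\cdot\nabla y\le C\|F\|_2^2\le C\|y\|_*^2+C\|\nabla\psi\|_\infty^2\|\tilde h\|_*^2+C\theta^2 .$$
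Gronwall's inequality, (28) and (32) give $\|y(t_{n+1})\|_*\le Ce^{Cn^3-2n^4}$. Therefore, if $n_0$ is large enough,
$$\|h(t_{n+1})\|_*\le Ce^{Cn^3}\big(e^{-5n^4/4}+e^{-2n^4}\big)\le e^{-(n+1)^4}.$$
The constants used here do not depend on $T$ or on the initial densities, so neither does $n_0$.

Before $t_{n_0}$, the density (30) is the reference (12) with $k=0$. Theorem 2 gives $\|h(t_{n_0})\|_*\le Ce^{-\lambda(T-1)}$. Choosing $T_*\ge2$ with $Ce^{-\lambda(T_*-1)}\le e^{-n_0^4}$ starts the induction.

*Step 3: the terminal time.* Constants may now depend on $T$ and the initial densities. By (28) and (32), each space-time derivative of $\psi$ is $O(e^{-n^4/2})$ on $[t_n,t_{n+1}]$. Also, $\psi$ vanishes near each $t_n$, and all derivatives of $\theta$ tend to zero at $T$. Thus $\rho^L-\bar\rho^L$ and the flux (29) extend smoothly by zero to $t\ge T$.

With this smooth drift, the followers' equation has a unique smooth solution on $[0,\infty)$. It equals $\bar\rho$ at time $T$ by (32), and at all later times by uniqueness. Finally, (29) and (33) give
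$$\int\rho^L|u|^2\le C\,\dot\theta^2/\theta+C\|\mathcal P\psi_t\|_2^2\longrightarrow0\qquad(t\uparrow T).$$
All the requirements of Definition 1 are met. ∎

**Corollary 2.** *Under the standing assumptions, suppose that $d$ is odd or that $\bar\rho^F$ is real analytic. The following are equivalent:*

*(a) $M^L\ge\widehat M^L$;*

*(b) some control achieves (6) from some pair of initial densities;*

*(c) the problem is fixed-time solvable.*

*Proof.* Theorem 4, or Theorem 3 with Remark 2, gives (a)⇒(c). The implication (c)⇒(b) is immediate, and (b)⇒(a) is Theorem 1. ∎

## VIII. Conclusions

For smooth data, the single number $\widehat M^L$ decides whether the leader-follower problem of [1] can be solved. Below it, every strategy leaves a positive time-averaged error. At or above it, the governor (12) converges exponentially, without condition (1). Convergence can be made exact in fixed time if the mass exceeds the threshold, if the target is analytic, or if the dimension is odd.

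One case of exact convergence remains open: even dimension, $M^L=\widehat M^L$, and a nonanalytic target for which (N) fails. There $\mathcal P$ is nonlocal, and we prove only exponential convergence. At the threshold mass we bound the leaders' flux and kinetic energy, but not their pointwise speed. The time $T_*$ is not optimized. Exact convergence also relies on noise-free measurements and diverging gains, while Corollary 1 describes what a finite gain achieves against disturbances. Transferring these guarantees to finite swarms is a separate problem.
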